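# A Short Proof of the Regret Bound for Online Reposting Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Zheng, Liu, Xie and Lui proposed an "explore-then-commit" protocol that matches requesters to suppliers in a reposting service with unknown click-through rates. We give a short proof of their main regret bound in its original setting, where reports are truthful and the horizon includes the exploration phase. The proof uses only Jensen's inequality and Hoeffding's lemma. It needs no confidence intervals and no failure event. It also yields a stronger bound: the additive term disappears, and the loss per commit round no longer depends on the horizon. For completeness, we prove corrected versions of their user-centric regret bound and their truthfulness guarantee, and show by example that the corrections are needed.

**Key words:** reposting service, explore-then-commit, regret, mechanism design

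## 1 Introduction

A post in an online social network reaches new readers when another user reposts it. A reposting service turns this into a market, in which requesters pay for extra clicks and suppliers are rewarded for providing them. The best assignment of suppliers to requesters depends on click-through rates (CTRs), which the service has to learn.

Gu et al. [8] study this problem from two aspects. In the user-centric aspect, valuations and costs are shared. In the harder platform-centric aspect they are private, and the protocol `StrategicOnlineAssign` explores before committing to one assignment. We take the regret bound for this protocol, Theorem 5 of [8], as the main theorem.

The usual analysis of such a protocol chooses a confidence radius and shows by a union bound that all estimates are probably accurate. It then bounds the regret separately on that event and on its complement. We avoid these steps with two observations. First, the estimation error of the *optimal* assignment has mean zero, so it needs no bound. Second, the error of the *chosen* assignment is controlled by an average of CTR errors, to which Jensen's inequality applies directly. Our contributions are as follows.

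- We prove Theorem 5 of [8] for all market sizes and any tie-breaking rule, with a smaller right-hand side (Theorem C). As in [8], regret is measured under truthful reports.
- We prove the user-centric bound, Theorem 2 of [8], with all indices refreshed in every round. Its constant is absolute when requesters do not outnumber suppliers, but cannot be absolute in general (Theorem A).
- We show that, with report-independent exploration, the commit phase is exactly truthful for estimated utilities and approximately truthful for actual ones. Exact truthfulness for actual utilities, asserted in Theorem 4 of [8], fails for the payments as printed (Theorem B).

The simplification we claim concerns Theorem C, whose proof uses neither of the other two theorems.

Section 2 gives the model. Sections 3 and 4 state the results for the two aspects, and Section 5 proves them, starting with the main theorem. Section 6 discusses related work, and Section 7 concludes.

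## 2 Model and Problem Formulation

### 2.1 The Model of Reposting Service

Let $\mathcal R$ and $\mathcal S$ be the sets of requesters and suppliers. Requester $r$ has CTR $\theta_r\in[0,1]$ and unit valuation $v_r\in[0,1]$. Supplier $s$ has unit cost $c_s\in[0,1]$. A repost of $r$'s content by $s$ reaches $S_{(r,s)}\ge0$ new users. Write
$$m=|\mathcal R|,\qquad L=\min\{|\mathcal R|,|\mathcal S|\},\qquad H=S_{\max}=\max_{r,s}S_{(r,s)}.$$

An *assignment* is a matching $a\subseteq\mathcal R\times\mathcal S$. It serves a set $\mathcal R(a)$ of at most $L$ requesters. For $\phi\in\mathbb R^m$, define
$$W_\phi(a)=\sum_{(r,s)\in a}S_{(r,s)}\,\phi_r\,(v_r-c_s).$$
The welfare increase is $W=W_\theta$. Since $|v_r-c_s|\le1$,
$$W_\phi(a)-W(a)\le H\sum_{r\in\mathcal R(a)}|\phi_r-\theta_r|.\tag{1}$$

### 2.2 Problem Formulation

Fix a maximizer $a^*$ of $W$. A protocol that plays $a_1,\dots,a_T$ has regret
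$$R_T=\sum_{t=1}^T\big[W(a^*)-W(a_t)\big].$$

Serving $r$ reveals a *sample*, namely the fraction of the new users who click. The sample lies in $[0,1]$ and has mean $\theta_r$ given the past and the current assignment. As the estimator in [8] requires, sampled pairs have $S_{(r,s)}>0$. We do not assume independence between requesters.

### 2.3 Estimating the CTRs

Hoeffding's lemma [9] states that a random variable $X\in[0,1]$ satisfies $\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for every real $\lambda$.

Let $\bar\theta_{r,j}$ be the mean of the first $j$ samples of $r$. If the samples run out, pad the sequence with the constant $\theta_r$. Each assignment is chosen before its clicks occur, so each term has mean $\theta_r$ given the earlier terms. Applying the lemma conditionally to each term, with parameter $\lambda/j$, gives
$$\mathbb E\,\bar\theta_{r,j}=\theta_r,\qquad \mathbb E\,e^{\lambda(\bar\theta_{r,j}-\theta_r)}\le e^{\lambda^2/(8j)}.\tag{2}$$

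## 3 User-centric Welfare Increase Maximization

**Protocol design.** `OnlineAssign` serves one new requester in each of its first $m$ rounds. In round $t>m$ it plays a maximizer of $W_{U_t}$, where
$$U_{t,r}=\bar\theta_{r,N_{t,r}}+\sqrt{\frac{3\log t}{2N_{t,r}}}$$
and $N_{t,r}$ counts the samples of $r$ before round $t$. We refresh every index in every round, as is standard [4]. The pseudocode in [8] writes this update only for the requesters just served, and we make no claim about that literal variant.

**Protocol analysis.** Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest values of $W(a^*)-W(a)$ over $a\ne a^*$. The constant used in [8] is $k=6H^2L^3\Delta_{\max}/\Delta_{\min}^2$.

**Theorem A.** *If $\Delta_{\min}>0$ and $T>m$, the protocol above satisfies*
$$\mathbb E[R_T]\le\frac{24H^2mL\log T}{\Delta_{\min}}+(m+2)\Delta_{\max}\le 5\,\frac mL\,k\log T.$$

**Remark.** For $|\mathcal R|\le|\mathcal S|$ we have $m=L$, and this is the $O(k\log T)$ bound of [8]. In general, the hidden constant must depend on the market size. Take one supplier with cost $0$, and let all $S_{(r,s)}=v_r=1$ and $\theta=(1,\frac12,\dots,\frac12)$. Then $k=24$, while the first $m$ rounds lose $(m-1)/2$. At $T=m+1$, this is not $O(k\log T)$ uniformly in $m$. The proof of Theorem A is in Section 5.3.

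## 4 Platform-centric Welfare Increase Maximization

**Protocol design.** `StrategicOnlineAssign` takes an integer $\gamma\ge1$ and collects reported valuations and costs. It explores for
$$n=\max\Big\{\gamma,\frac{|\mathcal R|\gamma}{|\mathcal S|}\Big\}=\frac{m\gamma}{L}$$
rounds with $L$ pairs each, so that every requester receives $N_r=\gamma$ samples. If $m\gamma/L$ is not an integer, we round $n$ up throughout and fix counts $N_r\ge\gamma$ in advance.

Let $\bar\theta_r=\bar\theta_{r,N_r}$. In every later round, the protocol plays one assignment $\hat a$ that maximizes the welfare computed from $\bar\theta$ and the reports. Ties are broken arbitrarily.

Each commit round uses the VCG transfers of [8, Eqs. (4)–(5)]. User $u$ receives the welfare of the other users under $\hat a$, minus the maximum welfare $M_{-u}$ attainable without $u$. Both quantities are computed from $\bar\theta$ and the reports.

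**Protocol analysis.** For $1\le\ell\le m$, put
$$\eta_\ell=\sqrt{\frac{\log(2m/\ell)}{2\gamma}}.$$
A user's *actual utility* in a round is the transfer plus the value, or minus the cost, of the clicks expected under $\theta$. The *estimated utility* counts these clicks under $\bar\theta$ instead.

**Theorem B.** *Suppose that exploration does not depend on the reports. Fix a user, the reports of the others, and a commit round. Truthful reporting maximizes the user's estimated utility and makes it nonnegative. In expected actual utility, truthful reporting earns at least $-H\eta_1$, and misreporting gains at most $2H\eta_1$.*

**Remark.** The error terms cannot be replaced by zero. Take one supplier with cost $0$ and two requesters, with all $S_{(r,s)}=1$, $\gamma=1$, $\theta=(\frac12,1)$ and $v=(0.8,0.6)$. Under truthful reports, requester 1 wins exactly when its single sample is a click. It then pays $0.6$ for an expected value of $0.4$. Its expected actual utility is therefore $-0.1$ per commit round, whereas reporting $0$ earns $0$. For this reason we state truthful reporting as an explicit hypothesis below. The proof of Theorem B is in Section 5.2.

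**Theorem C (Main theorem).** *Under truthful reports, for every $T\ge n$, `StrategicOnlineAssign` satisfies*
$$\mathbb E[R_T]\le nHL+(T-n)HL\sqrt{\frac{\log(2m/L)}{2\gamma}}.\tag{3}$$
*In particular, it satisfies the bound of [8, Theorem 5]:*
$$\mathbb E[R_T]\le nHL+(T-n)HL\sqrt{\frac{2\log T}{\gamma}}+2H.\tag{4}$$

**Remark.** Bound (3) removes the factor $(\log T)^{1/3}$ from the tuned regret. Let $\rho=m/L\le T$ and choose $\gamma=\lfloor(T/\rho)^{2/3}\rfloor$. Then $n\le\min\{T,2\rho\gamma\}$ and $2\gamma\ge(T/\rho)^{2/3}$, so
$$\mathbb E[R_T]\le\big(2+\sqrt{\log(2\rho)}\big)\,HL\,\rho^{1/3}T^{2/3}.$$
The proof of Theorem C is in Section 5.1.

## 5 Technical Proofs

### 5.1 Proof of Theorem C

**Lemma 1.** *Any two assignments satisfy $W(a)-W(a')\le HL$.*

*Proof.* The weight $S_{(r,s)}\theta_r(v_r-c_s)$ of a pair lies in both $[H(v_r-1),Hv_r]$ and $[-Hc_s,H(1-c_s)]$. Each interval has length $H$, contains $0$, and depends on only one of the two users. Credit each pair's weight to its endpoint on the smaller side of the market, and credit $0$ to unmatched users. Then $W$ is a sum of $L$ credits, each confined to a fixed interval of length $H$. ∎

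**Lemma 2.** *Let $\xi=\bar\theta-\theta$, and let $\ell\in\{1,\dots,m\}$. Any random set $I$ of at most $\ell$ requesters, possibly depending on $\xi$, satisfies $\mathbb E\sum_{r\in I}|\xi_r|\le\ell\eta_\ell$.*

*Proof.* Enlarge $I$ to size $\ell$ and put $Z=\frac1\ell\sum_{r\in I}|\xi_r|$. For $\lambda>0$, Jensen's inequality and (2) give
$$e^{\lambda\mathbb EZ}\le\mathbb E\Big[\frac1\ell\sum_{r\in I}e^{\lambda|\xi_r|}\Big]\le\frac1\ell\sum_{r\in\mathcal R}\mathbb E\big[e^{\lambda\xi_r}+e^{-\lambda\xi_r}\big]\le\frac{2m}{\ell}\,e^{\lambda^2/(8\gamma)}.$$
Take logarithms and set $\lambda=\sqrt{8\gamma\log(2m/\ell)}$ to obtain $\mathbb EZ\le\eta_\ell$. ∎

*Proof of Theorem C.* By Lemma 1, exploration loses at most $nHL$. Since $\bar\theta$ is unbiased and $\hat a$ maximizes $W_{\bar\theta}$,
$$W(a^*)=\mathbb E\,W_{\bar\theta}(a^*)\le\mathbb E\,W_{\bar\theta}(\hat a).$$
By (1) and Lemma 2, each commit round therefore loses
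$$\mathbb E\big[W(a^*)-W(\hat a)\big]\le\mathbb E\big[W_{\bar\theta}(\hat a)-W(\hat a)\big]\le H\,\mathbb E\sum_{r\in\mathcal R(\hat a)}|\xi_r|\le HL\,\eta_L.$$
This proves (3). If $T=n$, then (4) is immediate. Otherwise $T\ge2$ and $m/L\le n<T$, so $2m/L\le T^2$ and (4) follows. ∎

**Remark.** The argument also proves (4) for the independent unit-variance Gaussian samples used in the experiments of [8]. The exponent in (2) becomes $\lambda^2/(2j)$, so $\eta_L$ becomes $\sqrt{2\log(2m/L)/\gamma}$. For $\gamma\ge2$, we have $2m/L\le n\le T$, which gives (4). For $\gamma=1$, Lemma 1 alone gives (4), because $2\log T>1$ when $T\ge2$.

### 5.2 Proof of Theorem B

The first claim is the classical argument of Groves [7]. Fix $\bar\theta$, and let $F(a)$ be the welfare computed from $\bar\theta$, the true valuation or cost of $u$, and the reports of the others. The estimated utility of $u$ is $F(\hat a)-M_{-u}$. Neither $F$ nor $M_{-u}$ depends on the report of $u$. A truthful report makes $\hat a$ maximize $F$. This maximum is at least $M_{-u}$, because $u$ may be left unmatched.

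For every report, the actual and estimated utilities differ by at most $H\max_r|\xi_r|$. By Lemma 2 with $\ell=1$, this quantity has mean at most $H\eta_1$. The distribution of $\bar\theta$ does not depend on the reports. Applying the error bound to the truthful report and to the misreport gives the remaining claims. ∎

### 5.3 Proof of Theorem A

Call a round $t>m$ *good* if $|\bar\theta_{r,j}-\theta_r|\le\sqrt{3\log t/(2j)}$ for all $r$ and all $j\le t$. By (2) and Markov's inequality, $\Pr(|\bar\theta_{r,j}-\theta_r|>x)\le2e^{-2jx^2}$. The expected number of rounds $t>m$ that are not good is thus at most $\sum_{t>m}2m/t^2\le2$. These rounds and the first $m$ rounds lose at most $(m+2)\Delta_{\max}$ in expectation.

The optimum $a^*$ is unique, so each of its pairs has $v_r>c_s$. In a good round we have $U_t\ge\theta$, and hence $W(a^*)\le W_{U_t}(a^*)\le W_{U_t}(a_t)$. By (1),
$$W(a^*)-W(a_t)\le H\sqrt{6\log T}\sum_{r\in\mathcal R(a_t)}N_{t,r}^{-1/2}.$$

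Let $G$ be the set of good rounds with $a_t\neq a^*$, and let $Q$ be their total regret. Suppose $r$ is served in $g_r$ of these rounds. Its counts $N_{t,r}$ in those rounds are distinct positive integers, so their inverse square roots sum to at most $2\sqrt{g_r}$. Moreover, $\sum_r g_r\le L|G|\le LQ/\Delta_{\min}$. By Cauchy–Schwarz,
$$Q\le2H\sqrt{6\log T}\sum_r\sqrt{g_r}\le\sqrt{\frac{24H^2mL\,Q\log T}{\Delta_{\min}}}.$$
Solving for $Q$ proves the first inequality.

For the second, Lemma 1 gives $\Delta_{\min}\le\Delta_{\max}\le HL$. Hence $k\ge6H^2L^2/\Delta_{\min}$ and $k\ge6L\Delta_{\max}$. The two terms of the bound are therefore at most $4(m/L)k\log T$ and $\frac12(m/L)k$, respectively. Finally, $\log T\ge\log2>\frac12$. ∎

## 6 Related Work

### 6.1 Application Aspect

**Reposting services.** The model and the protocols are due to Gu et al. [8], following the conference paper [14]. The proofs of [8] appear in a supplementary file that we have not seen. Our comparison is therefore with the standard analysis of protocols of this kind.

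**Auctions with unknown CTRs.** Explore-then-commit mechanisms were analyzed for one advertising slot by Babaioff, Sharma and Slivkins [1], and for several slots by Gatti et al. [6]. Chen, Feng and Zhao [5] treat contextual procurement. These works state upper bounds of order $T^{2/3}$ up to logarithmic factors.

### 6.2 Methodology Aspect

**Explore-then-commit analysis.** The standard proof conditions on a "clean" run, as in [1, Lemma 5.1]. Applied directly here, it obtains the middle term of (4) from the radius $\sqrt{\log T/(2\gamma)}$. The union bound then gives failure probability $2m/T$ and an additive term $2mLH$, where (4) allows only $2H$. That route needs further work to reach (4). Section 5.1 has no failure term to account for.

**Selecting the empirical best.** For the choice of a single alternative, horizon-free bounds were given by Bubeck, Munos and Stoltz [3, Corollary 3] and by Manski and Tetenov [12, Proposition 2]. The latter use Hoeffding's exponential moment bound, and theirs is the closest earlier argument to ours. Lemma 2 adapts a known use of Jensen's inequality for averages of the largest coordinates of a random vector [2, 11]. Cancelling the error of a fixed comparator is standard in empirical risk minimization. Our contribution is to show that these devices, together with Lemma 1, give (4) directly and in a stronger form.

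**Combinatorial bandits.** Theorem A uses the confidence bounds of Chen, Wang and Yuan [4] and a self-bounding step of the kind used by Zimmert and Seldin [15]. Its rate is known from Kveton et al. [10], and Wang and Chen [13] have a comparably short argument. We claim no new technique for it.

## 7 Conclusion and Future Work

Under truthful reports, the main regret bound for the reposting service follows from unbiasedness, one convexity estimate, and a bound on the range of the welfare. The same estimate limits the gain from misreporting. A natural next step is to design a protocol for this two-sided market that attains (3) and is exactly truthful for actual utilities.
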